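\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newenvironment{proofs}[1][Proof]{\noindent{\bf #1.}\hspace*{1em}}{\nolinebreak\hfill$\Box$\bigskip}

\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\sens}{\mathrm{sens}}
\newcommand{\one}{\mathbf{1}}

\title{Average-Case Hardness of Manipulating Veto Runoffs:\\
A Reduction from Noisy Parity\\ and a Barrier for Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Can a natural election system resist manipulation when the other votes are
random? We prove two average-case lower bounds for unweighted coalitional
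manipulation of veto elections in which tied winners go to a runoff under the
same rule. The nonmanipulators vote uniformly at random, the numbers of voters
and manipulators are suitable constant multiples of the number of candidates,
and revoting may be allowed or forbidden.

First, assume that sparse noisy parity equations are pseudorandom. Then for
every $t$, manipulation of $t$-Veto with a runoff cannot be decided in average
polynomial time. In almost every election, each polynomial-time heuristic that
never errs must give up on a constant fraction of the candidates who tie for
first place, and this fraction can be made to tend to one as $t$ grows.

Second, for Veto and with no assumption, we give parameters for which, in almost
every election, the coalition can elect any member of a certain linear-size set
of candidates, but stable algorithms almost never elect one of them. This covers
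polynomials of sublinear degree and polynomial-size constant-depth circuits.
\end{abstract}

\section{Introduction}

Bartholdi, Tovey, and Trick~\cite{BTT89} proposed computational hardness as a
defense against strategic voting, and manipulation is now known to be NP-hard
for many election systems. The standing objection to this defense is that
NP-hardness speaks only of the worst case. A large literature, surveyed
in~\cite{FP10,RS13}, suggests that manipulation is easy in typical elections.

Fitzsimmons, Hemaspaandra, and Hemaspaandra~\cite{FHH16} found an especially
simple source of worst-case hardness. In a Veto election each voter vetoes one
candidate, and the candidates with the fewest vetoes win. A greedy algorithm
solves the unweighted manipulation problem. They proved that the problem becomes
NP-complete if tied winners go on to a second Veto election, whether or not the
manipulators may change their votes between the rounds. They singled out the
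rigorous analysis of heuristics as an important and difficult direction, and
they left open what heuristics can do for runoff elections.

We show that this hardness persists in random elections. We use the standard
model, impartial culture, in which the nonmanipulators' votes are independent
and uniformly random. There are $m$ candidates, about $\alpha m$
nonmanipulators, and about $\beta m$ manipulators, where $\alpha$ and $\beta$
are constants that we choose. We call the candidates who would tie for first
place without the manipulators the \emph{finalists}.

Our first result, Theorem~\ref{t:decide}, is about deciding whether a
manipulation exists. It covers $t$-Veto, in which each voter vetoes $t$
candidates, for every $t\ge1$. It assumes that sparse noisy parity equations are
pseudorandom, a standard assumption in cryptography. Consider any
polynomial-time heuristic that may give up but never answers incorrectly. In
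almost every election it gives up on \emph{all} members of an explicitly
described constant fraction of the finalists. So the problem is not solvable in
average polynomial time in Levin's sense. For large $t$ the fraction is
arbitrarily close to one. Under the same assumption, we generate elections that
are computationally indistinguishable from impartial culture, in which each of
these finalists can be elected but no efficient algorithm elects any of them.

Our second result, Theorem~\ref{t:search}, is about finding a manipulation of
Veto with a runoff under impartial culture itself. It needs no assumption. For a
different choice of $\alpha$ and $\beta$, we describe a constant fraction of the
candidates, each of whom can with high probability be elected. Every method that
elects one of them with probability bounded away from zero, whatever its running
time, is extremely unstable: Redrawing a \emph{single} nonmanipulator's vote
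changes $\Omega(m)$ of the coalition's vetoes in expectation. This rules out
several broad classes of algorithms.

Both results rest on the same feature of runoffs. The coalition's first-round
vetoes choose the field of the second round. To elect a candidate who is certain
to receive many second-round vetoes, it must choose a field over which the
nonmanipulators' vetoes are spread unusually evenly. Whether a voter's veto
reaches a given candidate depends jointly on the removal of several others, so
this is a nonlinear random constraint problem.

To our knowledge these are the first average-case lower bounds, under impartial
culture, for unweighted manipulation of a natural election system. They do not
say that most instances are hard. The hard candidates are a positive but very
small fraction of all candidates, even when they are almost all of the
finalists. Also, the number of candidates grows. Some growth is necessary, since
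for a fixed number of candidates the problems are in P~\cite{FHH16}.

\section{Related Work}

The closest work is that of Fitzsimmons, Hemaspaandra, and
Hemaspaandra~\cite{FHH16}, whose model we use unchanged. It builds on Narodytska
and Walsh's~\cite{NW13} study of two-stage rules and revoting. The hardness
results of both papers are worst-case results. Without a runoff, unweighted
coalitional manipulation of $t$-Veto is in P (see~\cite{HS16}), so the hardness
that we prove is caused by the runoff.

Work on typical elections has mostly pointed toward easiness, in settings that
differ from ours. Procaccia and Rosenschein~\cite{PR07} and Xia and
Conitzer~\cite{XC08} fix the number of candidates. The algorithm of Conitzer and
Sandholm~\cite{CS06} applies to instances in which the coalition can elect
exactly two candidates. Quantitative Gibbard--Satterthwaite
theorems~\cite{FKKN11,MR15} concern one voter who seeks any improvement, and
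they guarantee an inverse-polynomial chance of success. Walsh~\cite{Wal11} found
hard instances to be rare in experiments on STV and weighted Veto. Erd\'elyi et
al.~\cite{EHRS09} stress that being frequently correct and running in average
polynomial time are different properties.

In the other direction, Elkind and Lipmaa~\cite{EL05} obtain cryptographic
hardness by building a one-way function into the voting protocol. Xia and
Zheng~\cite{XZ21} prove smoothed hardness of computing Kemeny and Slater
rankings, in a model where an adversary chooses the votes before noise is added.
In our setting the rule contains no cryptography and there is no such adversary.

Our assumption goes back to Feige~\cite{Fei02} and Alekhnovich~\cite{Ale03}, as
does its use to prove hardness for other problems. Our second result uses the
overlap gap method of Gamarnik and Sudan~\cite{GS17}, which was extended to
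low-degree polynomials and circuits in~\cite{GJW24}. We borrow three specific
techniques: the shape of the forbidden configuration from Wein~\cite{Wei22}, the
correlation argument that handles small success probabilities from Huang and
Sellke~\cite{HS25}, and the combination of a weak second-moment bound with
concentration from Frieze~\cite{Fri90}. An overlap gap for a linear balancing
problem, the symmetric binary perceptron, appears in~\cite{GKPX22}.

\section{Preliminaries}

An election has a set $C$ of $m$ candidates and a list of votes, each a linear
order on $C$. Under $t$-Veto, each vote vetoes its last $t$ candidates (all of
them, if there are fewer), and the candidates with the fewest vetoes win. Veto
is $1$-Veto. If there are several winners, the \emph{runoff} is a $t$-Veto
election among them, with the votes restricted to them, and its winners are the
overall winners. We study the following problem from~\cite{FHH16}.

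\begin{description}
\item[Name:] $t$-Veto-CUCM-runoff.
\item[Given:] Candidates $C$, a list $V$ of $n$ nonmanipulative votes, a number
$k$ of manipulators in unary, and a candidate $p\in C$.
\item[Question:] Can the manipulators \emph{elect} $p$, that is, vote so that
$p$ is an overall winner?
\end{description}

In $t$-Veto-CUCM-revoting, the manipulators may cast new votes in the runoff.

We call $V$ the \emph{profile}. For $c\in S\subseteq C$, let $v_S(c)$ be the
number of votes of $V$ that veto $c$ when restricted to $S$. Shrinking $S$
cannot decrease $v_S(c)$. Let $U=U(V)$ be the set of candidates with $v_C(c)=0$.
These are the \emph{finalists}. The \emph{level} of a finalist $c$ is
$v(c)=v_U(c)$. With $x^+=\max(x,0)$, the \emph{deficit} of $S$ at level $L$ is
\[
\df_L(S)=\sum_{c\in S}\bigl(L-v_S(c)\bigr)^+ .
\]

Under impartial culture, $\IC$, the $n$ votes are independent and uniform.
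Throughout, $n=\lfloor\alpha m\rfloor$ for a constant $\alpha>0$, and ``whp''
means with probability tending to one as $m\to\infty$. We write
\[
\mu=e^{-\alpha t},\qquad D=\alpha t e^{\alpha t},
\]
and $\Poi(\lambda)$ denotes a Poisson variable of mean $\lambda$.

\begin{fact}\label{f:ic}
Under $\IC$, given $U$, the restrictions of the votes to $U$ are independent and
uniform. Moreover $|U|/m\to\mu$, and for each $L$ the fraction of finalists with
level $L$ tends to $\Pr[\Poi(D)=L]$, both in probability.
\end{fact}

The first statement holds because the last $t$ positions of the votes determine
$U$ and contain no member of $U$. The limits are the usual occupancy laws.

An \emph{errorless heuristic} is a polynomial-time algorithm that answers
``yes,'' ``no,'' or ``?'' and is never wrong when it answers ``yes'' or ``no.''
An algorithm that runs in average polynomial time in Levin's sense yields, by
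imposing a time limit, errorless heuristics that answer ``?'' with probability
below any desired positive constant (see~\cite{BT06}).

Fix $r\ge3$ and $0<\varepsilon<1/2$. A \emph{system of equations} in $N$
variables is a list of pairs $(e_i,y_i)$, where the $e_i$ are independent uniform
$r$-subsets of $\{1,\ldots,N\}$ and $y_i\in\{-1,1\}$. In a \emph{random} system
the $y_i$ are uniform and independent of everything else. In a \emph{planted}
system a secret $x\in\{-1,1\}^N$ is drawn uniformly, and
$y_i=\prod_{j\in e_i}x_j$, except that each $y_i$ is independently negated with
probability $\varepsilon$. Two sequences of distributions are
\emph{indistinguishable} if each probabilistic polynomial-time algorithm accepts
them with probabilities that differ by $o(1)$.

\begin{hypothesis}[Sparse noisy parity]\label{h:parity}
There are $r\ge3$ and $0<\varepsilon<1/2$ such that, for every positive integer
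$\Delta$, random and planted systems of $\Delta N$ equations are
indistinguishable.
\end{hypothesis}

This is a weak form of the sparse LPN assumption. The known polynomial-time
distinguishers need roughly $N^{r/2}$ equations. See~\cite{BBTV24} for the
history of the assumption, the evidence for it, and its uses.

Besides the Chernoff bounds, we use the following standard estimates.
\begin{description}
\item[(E1)] For fixed $x>0$ and $D\to\infty$, each tail of $\Poi(D)$ at distance
$x\sqrt{D\ln D}$ from the mean has probability $D^{-x^2/2+o(1)}$. For all
$\lambda,x>0$, $\Pr[\Poi(\lambda)\le\lambda-x]\le e^{-x^2/(2\lambda)}$.
\item[(E2)] (Bernstein.) A binomial variable with mean at most $\lambda$ exceeds
$\lambda+\sqrt{2\lambda x}+x$ with probability at most $e^{-x}$.
\item[(E3)] (McDiarmid.) If a function of $n$ independent variables changes by
at most one when one variable changes, then each of its tails at distance $x$
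from its mean has probability at most $e^{-2x^2/n}$.
\item[(E4)] Throw $n'\ge1$ balls independently and uniformly into $s'$ bins. The
loads are distributed as independent Poisson variables of any common positive
mean, conditioned on having sum $n'$. So any event has at most $e\sqrt{n'}$
times its probability for independent $\Poi(n'/s')$ loads. Also,
$\Pr[\Poi(\lambda)=j]\le\lambda^{-1/2}$ for all $j$.
\end{description}

\section{Results}

We first show that manipulation amounts to finding a large set of finalists with
small deficit. We then treat the decision problem in Section~\ref{s:decide} and
the search problem in Section~\ref{s:search}. Those two sections are independent
of each other.

\subsection{Choosing the Field of the Runoff}

\begin{lemma}\label{l:necessary}
Suppose that $kt\le|U|-2$ and that $k$ manipulators elect a finalist $p$ of
level $L$, with or without revoting. Let $S$ be the set of finalists whom they
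do not veto in the first round. Then $|U\setminus S|\le kt$ and
$\df_L(S)\le kt$.
\end{lemma}

\begin{proofs}
The manipulators cast $kt$ vetoes, so $|U\setminus S|\le kt$ and $|S|\ge2$. The
members of $S$ are exactly the candidates with no first-round veto, so the
runoff is held on $S$. There $p$ receives at least $v_S(p)\ge L$ vetoes. Since
$p$ wins, the manipulators bring every member of $S$ up to at least $L$ vetoes.
\end{proofs}

The converse needs some care, because removing finalists may send additional
vetoes to $p$. The next lemma shows that this can be repaired cheaply.

\begin{lemma}\label{l:sufficient}
Fix $t$, $\alpha$, $L$, and $\theta,\gamma>0$. For large $m$, the following
holds for all $k$ with probability at least $1-4^{-n}$ under $\IC$. If some
$S\subseteq U$ satisfies
\[
|S|\ge\theta m,\qquad |U\setminus S|\le kt,\qquad \df_L(S)\le kt-\gamma m,
\]
then $k$ manipulators can elect any given finalist of level at most $L$, without
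revoting.
\end{lemma}

\begin{proofs}
For each $\zeta>0$ there is a $\delta\in(0,\zeta]$ such that, with probability
at least $1-5^{-n}$,
\begin{equation}\label{e:small}
\sum_{c\in Q}v_{S'}(c)\le\zeta m
\quad\text{whenever } Q\subseteq S'\subseteq C,\ |S'|\ge\theta m,\ |Q|\le\delta m.
\end{equation}
Indeed, for fixed $Q$ and $S'$, a vote restricted to $S'$ vetoes a member of $Q$
with probability at most $t\delta/\theta$, and a violation needs more than
$\zeta m/t$ such votes. So \eqref{e:small} fails with probability at most
$3^m2^n(t\delta/\theta)^{\zeta m/t}$, which is at most $5^{-n}$ for small
$\delta$. Assume \eqref{e:small} for $\zeta_1=\gamma/(L+1)$, with corresponding
constant $\delta_1$, and also for $\zeta_2=\delta_1/(2t)$.

Let $p$ be a finalist with $v(p)\le L$. At most $\zeta_2m$ votes veto $p$ when
restricted to $S\cup\{p\}$. Form $S'$ from $S\cup\{p\}$ by adding the last $t$
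finalists of each of these votes. A vote that vetoes $p$ in $S'$ is one of these
votes, and it vetoes the same candidates in $S'$ as in $U$. Hence
$v_{S'}(p)=v(p)$.

The set $Q=S'\setminus S$ has at most $1+t\zeta_2m\le\delta_1m$ members. In
passing from $S$ to $S'$, no member of $S$ gains a veto, and together they lose
exactly $\sum_{c\in Q}v_{S'}(c)\le\zeta_1m$ vetoes. Therefore
\[
\df_{v(p)}(S')\le\df_L(S')\le\df_L(S)+\zeta_1m+L\delta_1m\le kt.
\]

We now set the votes. Divide $U\setminus S'$ among the manipulators, at most $t$
to each. Pad each share to size $t$ with nonfinalists, of whom there are at
least $t$, and put it at the bottom of that manipulator's vote. The runoff is
then held on $S'$. Next, list each $c\in S'$ exactly $(v(p)-v_{S'}(c))^+$ times
in succession, and deal this list cyclically to the manipulators. Since
$k\ge\gamma m/t\ge L$, each receives at most $t$ candidates, all distinct. Pad
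each share to size $t$ with members of $S'\setminus\{p\}$, and put it directly
above the bottom $t$ positions. In the runoff $p$ has $v(p)$ vetoes, and nobody
has fewer.
\end{proofs}

\subsection{Deciding Whether a Manipulation Exists}\label{s:decide}

Given a set $\Lambda$ of levels, call a finalist \emph{critical} if its level is
in $\Lambda$. By Fact~\ref{f:ic}, the fraction of finalists who are critical
tends to $\rho=\Pr[\Poi(D)\in\Lambda]$.

\begin{theorem}\label{t:decide}
Assume Hypothesis~\ref{h:parity}. For every $t\ge1$ there are positive rationals
$\alpha$ and $\beta<\beta'$ and a nonempty finite set $\Lambda$ of levels for
which the following hold. Here $k=\lfloor\beta m\rfloor$, and the problem is
either $t$-Veto-CUCM-runoff or $t$-Veto-CUCM-revoting.
\begin{enumerate}
\item Under $\IC$, each errorless heuristic whp answers ``?'' for every critical
candidate. In particular, with $V$ drawn from $\IC$ and $p$ uniform in $C$, the
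problem cannot be solved in average polynomial time.
\item There is a polynomial-time samplable distribution of profiles,
indistinguishable from $\IC$, under which whp $k$ manipulators can elect any
given critical candidate. Yet each probabilistic polynomial-time algorithm has
probability $o(1)$ of producing votes that elect a critical candidate, even if
it may use up to $\beta'm$ manipulators.
\end{enumerate}
The parameters can be chosen so that $\rho\to1$ as $t\to\infty$.
\end{theorem}

We derive this from the following reduction, which needs no assumption. As
usual, we ignore the exponentially small errors that come from sampling with
fair coins.

\begin{theorem}\label{t:reduction}
For all $r\ge3$, $0<\varepsilon<1/2$, and $t\ge1$, there are positive rationals
$\alpha$, $\nu$, and $\beta<\beta'$, a nonempty finite set $\Lambda$ of levels,
and a probabilistic polynomial-time map with the following properties. The map
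takes $m$ and a system of $n$ equations in $N=\lfloor\nu m\rfloor$ variables to
a profile of $n$ votes over $m$ candidates.
\begin{enumerate}
\item[(a)] A random system is mapped to $\IC$.
\item[(b)] Under $\IC$, whp no critical candidate can be elected by $\beta'm$ or
fewer manipulators, even with revoting.
\item[(c)] If the system is planted, then whp every critical candidate can be
elected by $\lfloor\beta m\rfloor$ manipulators, without revoting.
\end{enumerate}
For fixed $r$ and $\varepsilon$, the parameters can be chosen so that $\rho\to1$
as $t\to\infty$.
\end{theorem}

\begin{proofs}[Proof of Theorem~\ref{t:decide} from Theorem~\ref{t:reduction}]
Let $\mathcal P$ be the image of the planted distribution. We have
$n\le\Delta N$ for a constant $\Delta$, and each $N$ arises from a bounded number
of values of $m$. So a test that distinguishes $\mathcal P$ from $\IC$ gives,
by~(a), finitely many tests for systems of $\Delta N$ equations, one of which
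violates Hypothesis~\ref{h:parity}. Thus $\mathcal P$ and $\IC$ are
indistinguishable.

Given an errorless heuristic, we can test in polynomial time whether it answers
``no'' for some critical candidate. By~(c) this has probability $o(1)$ under
$\mathcal P$, and hence under $\IC$. By~(b), under $\IC$ it whp answers ``yes''
for no critical candidate. So whp it answers ``?'' for all of them. For uniform
$p$ it answers ``?'' with probability at least $\rho\mu-o(1)$, which proves
part~1.

We can also test in polynomial time whether proposed votes elect a critical
candidate. By~(b), an algorithm using at most $\beta'm$ manipulators passes with
probability $o(1)$ under $\IC$, and hence under $\mathcal P$. With~(c), this
proves part~2.
\end{proofs}

The idea of the reduction is as follows. Removing a fraction $\kappa$ of the
finalists releases their vetoes. In a random election the released vetoes fall
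almost evenly on the survivors, whichever set is removed, so the finalists of
low level stay behind. In a planted election, removing the secret set sends extra
vetoes to precisely those finalists.

\subsubsection{The Parameters}

We first fix a large constant $D$ and then let $m\to\infty$. The notation
$o_D(\cdot)$ refers to $D\to\infty$, and $o(\cdot)$ refers to $m\to\infty$. For
a small number $\kappa>0$, put
\[
\sigma=\sqrt{D\ln D},\qquad w=t+r-1,\qquad g=\frac{\kappa D}{1-\kappa},\qquad
b=(1-2\varepsilon)\frac Dt\binom wr\kappa^r(1-2\kappa)^{t-1}.
\]
Here $g$ will be the mean number of released vetoes per survivor, and $b$ will be
the bonus for low finalists. We need constants $z$ and $\eta$, independent of
$D$, with $0<5\eta<z$ and $z+6\eta<1$, such that for large $D$
\begin{equation}\label{e:params}
\kappa\le D^{-(z+6\eta)^2/2}
\qquad\text{and}\qquad
(1-z+3\eta)\sigma\le b\le3\sigma .
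\end{equation}
The set $\Lambda$ consists of the integers $L$ with
\[
|L-(D+g-z\sigma)|\le\eta\sigma .
\]
There are two ways to satisfy \eqref{e:params}.
\begin{itemize}
\item \emph{Fixed $t$.} Let $z=1/(2\sqrt r)$ and $\eta=z/10$, and define $\kappa$
by $(1-2\varepsilon)\binom wr\kappa^r=2t\sigma/D$. Then $b=(2+o_D(1))\sigma$ and
$\kappa=D^{-1/(2r)+o_D(1)}$, while $(z+6\eta)^2=0.64/r$.
\item \emph{Large $t$.} Let $b_0=(1-2\varepsilon)e^{-2}/r!$, $\eta=b_0/20$, and
$z=1-7\eta$. Let $\kappa=1/t$, and let $D$ be the large solution of
$z\sigma/D=1/t$, so that $D\to\infty$ as $t\to\infty$. Then
$\kappa=D^{-1/2+o_D(1)}$ and $b=(b_0z+o_D(1))\sigma$, while
$1-z+3\eta=b_0/2<b_0z$. Here $g=(z+o_D(1))\sigma$, so $\Lambda$ contains every
integer within $\eta\sigma/2$ of $D$. Thus $\rho\to1$ by (E1).
\end{itemize}
We use the second choice for all sufficiently large $t$ and the first for the
remaining $t$.

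Define $\alpha$ by $\alpha te^{\alpha t}=D$, and let $\nu=2\kappa\mu$. Both
choices satisfy \eqref{e:params} strictly, so by perturbing $D$ and $\kappa$
arbitrarily little we can make $\alpha$ and $\nu$ rational. Finally, let
$\kappa'=\kappa+\eta\sigma/D$, and choose rationals $\beta$ and $\beta'$ with
\begin{equation}\label{e:beta}
\Bigl(\kappa+\frac{\eta\sigma}{2D}\Bigr)\mu\le\beta t<\beta't\le\kappa'\mu .
\end{equation}
Below, $M=|U|$. Note that $nt/M\to D$ in probability.

\subsubsection{Random Elections}

\begin{proofs}[Proof of Theorem~\ref{t:reduction}(b)]
Let $T_0$ be the set of finalists of level at most $D-(z+5\eta)\sigma$. By
Fact~\ref{f:ic} and (E1), $|T_0|/M$ tends to a number
$\varphi_0=D^{-(z+5\eta)^2/2+o_D(1)}$. By \eqref{e:params} and $z+5\eta<1$,
\begin{equation}\label{e:phi}
\kappa'=o_D(\varphi_0)\qquad\text{and}\qquad 1/\varphi_0=o_D(\sigma).
\end{equation}
Also, $\frac1M\sum_{c\in U}(v(c)-D-2\sigma)^+$ tends in probability to
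$\E(\Poi(D)-D-2\sigma)^+$. This follows from Fact~\ref{f:ic}, the identity
$(v-x)^+=v-x+(x-v)^+$, and $\sum_cv(c)=nt$. The limit is less than one, by (E1)
and the Cauchy--Schwarz inequality.

Condition on $U$ and on the last $t$ finalists of every vote. These determine
the levels, and we may assume that the quantities above are within $o(1)$ of
their limits. Fix $S\subseteq U$ with $|U\setminus S|\le\kappa'\mu m$.
By~\eqref{e:phi}, $|T_0\cap S|\ge\varphi_0M/2$. The number of released vetoes is
\[
J=\sum_{c\in U\setminus S}v(c)\le|U\setminus S|(D+2\sigma)+M .
\]
Since $\kappa'D/(1-\kappa')=g+(\eta+o_D(1))\sigma$, it follows that
$J/(|S|-t)\le g+2\eta\sigma$.

Reveal the recipients of the released vetoes one at a time. Each is uniform over
the members of $S$ that its vote does not yet veto, so it lies in $T_0$ with
conditional probability at most $|T_0\cap S|/(|S|-t)$. The number that land in
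$T_0$ is therefore dominated by a binomial variable with mean at most
$\lambda=|T_0\cap S|(g+2\eta\sigma)$. By (E2) and a union bound over at most
$2^M$ sets, whp this number is at most $\lambda+\sqrt{2\lambda M}+M$ for every
such $S$. By \eqref{e:phi} and $g+2\eta\sigma\le2\kappa'D$,
\[
\frac{\sqrt{2\lambda M}+M}{|T_0\cap S|}
\le2\sqrt{\frac{2\kappa'D}{\varphi_0}}+\frac2{\varphi_0}\le\eta\sigma .
\]
So the average of $v_S$ over $T_0\cap S$ is at most $D+g-(z+2\eta)\sigma$. This
is at most $L-\eta\sigma$ for every $L\in\Lambda$. Hence
\[
\df_L(S)\ge\eta\sigma\varphi_0M/2>M>\kappa'\mu m .
\]
Lemma~\ref{l:necessary} and \eqref{e:beta} now give (b).
\end{proofs}

\subsubsection{The Reduction}

Given equations $(e_i,y_i)$, $1\le i\le n$, we build the profile in four steps.
Positions in a vote are counted from the bottom.
\begin{enumerate}
\item Draw the last $t$ candidates of each vote, in order, independently and
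uniformly. This determines $U$. In the unlikely event that $M\le N+w$, complete
the votes uniformly and stop. Otherwise identify the $N$ variables with an
arbitrary $N$-subset $B$ of $U$. Steps 2 and~3 build the restrictions of the
votes to $U$.
\item For each $i$, draw positions $1,\ldots,w$ of restricted vote $i$
uniformly. Call these its \emph{window}. If the window contains exactly $r$
members of $B$, call the vote \emph{active}, and replace those members by the
members of $e_i$ in random order. The windows determine the levels. Let $T$ be
the set of finalists of level less than $D-z\sigma/2$.
\item Among the finalists outside window $i$, let $\varphi_i$ be the fraction
that lie in $T$. If vote $i$ is active and $\varphi_i\le1/2$, fill position $w+1$
from $T$ with probability $(1+y_i)\varphi_i$, and otherwise from
$U\setminus T$, uniformly among the unused members of the chosen set. For every
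other vote, fill position $w+1$ uniformly. Fill all higher positions uniformly.
\item Draw each full vote uniformly among the orders on $C$ that have the last
$t$ candidates from Step~1 and the restriction from Steps 2 and~3.
\end{enumerate}

\begin{proofs}[Proof of Theorem~\ref{t:reduction}(a)]
The $e_i$ are independent and uniform, so the windows remain independent and
uniform after the replacement. In a random system the $y_i$ are independent fair
signs, independent of the windows. Averaging over $y_i$ makes position $w+1$
uniform. So, given Step~1, the restrictions are independent and uniform, as they
are under $\IC$. Step~4 samples from the conditional distribution under $\IC$.
\end{proofs}

From now on the system is planted. The windows are still independent and
uniform, even given the secret $x$. In Step~3 no candidate gets more than twice
its uniform probability. Hence
\begin{equation}\label{e:ratio}
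\text{every profile is at most $2^n$ times as likely as it is under $\IC$.}
\end{equation}
The fraction $|T|/M$ tends to a positive number $\varphi=o_D(1)$. Let
$A=\{c\in B: x_c=1\}$. Define the \emph{gain} of $c\in U\setminus A$ to be
$v_{U\setminus A}(c)-v(c)$, and put
\[
h(j)=\begin{cases}1&\text{if } j<D-z\sigma/2,\\
-\varphi/(1-\varphi)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:gain}
For fixed $j$ and $j'$, the fraction of $U\setminus A$ with level $j$ and gain
$j'$ tends in probability to
$\Pr[\Poi(D)=j]\cdot\Pr[\Poi(g+h(j)b)=j']$.
\end{lemma}

\begin{proofs}
Condition on Step~1 and on $x$. We may assume that $M=(\mu+o(1))m$, so that
$|B|=(2\kappa+o(1))M$, and that $|A|=(\kappa+o(1))M$. The pairs consisting of
window $i$ and $y_i$ are now independent and identically distributed. Given its
size, $T$ is a uniform subset of $U$. So whp $A$ makes up a fraction
$\kappa+o(1)$ of both $T$ and $U\setminus T$.

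Fix $c\in U\setminus A$, and restrict the votes to $U\setminus A$. A vote can
veto $c$ with $c$ in one of the original positions $1,\ldots,t$, elsewhere in
the window, or above the window. The first two events are disjoint, have
probability of order $1/M$, and are independent across votes. Their counts
therefore converge to independent Poisson variables. The first count is $v(c)$
and has limiting mean $D$. Call the second limiting mean $g_{\rm in}$.

Now condition on the windows and the $y_i$. The votes are then independent. Let
$a_i$ be the number of members of $A$ in window $i$. That window holds
$t+r-1-a_i$ survivors, so vote $i$ casts $(a_i-r+1)^+$ vetoes above it. Suppose
that $c$ is not in window $i$. There are two cases.
\begin{itemize}
\item If vote $i$ is inactive or $a_i<r$, any such vetoes fall uniformly on the
survivors outside the window. So $c$ is vetoed with probability
\[
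\frac1M\Bigl(\frac{(a_i-r+1)^+}{1-\kappa}+o(1)\Bigr).
\]
\item If vote $i$ is active and $a_i=r$, there is one such veto. Position $w+1$
holds $c$ with probability $(1+y_ih(v(c))+o(1))/M$. It holds a member of $A$ with
probability $\kappa+o(1)$, and then the veto falls uniformly on the survivors
outside the window. So $c$ is vetoed with probability
\[
\frac1M\Bigl(\frac1{1-\kappa}+y_ih(v(c))+o(1)\Bigr).
\]
\end{itemize}
The second expression is the first plus $y_ih(v(c))/M$. A vote falls in the
second case with probability $\binom wr\kappa^r(1-2\kappa)^{t-1}+o(1)$. In that
case all variables of $e_i$ equal $1$, so $y_i$ has mean $1-2\varepsilon$. The
number of windows containing $c$ is bounded in probability. By the law of large
numbers, the veto probabilities therefore sum whp to
$g_{\rm out}+h(v(c))b+o(1)$, where $g_{\rm out}$ is the limit of the sum of the
first expression over all votes. Each term is $O(1/M)$. So, conditionally, the
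number of vetoes that $c$ receives above windows is asymptotically
$\Poi(g_{\rm out}+h(v(c))b)$.

The constants $g_{\rm in}$ and $g_{\rm out}$ are the same as they would be for
uniformly random votes. For such votes, symmetry gives each survivor
$nt/|U\setminus A|$ vetoes in expectation. Hence
$D+g_{\rm in}+g_{\rm out}=D/(1-\kappa)$, that is, $g_{\rm in}+g_{\rm out}=g$.
This gives the stated limit law for one candidate, uniformly in $c$.

The same argument applies to two candidates jointly. At either stage a given
vote contributes to both with probability $O(1/M^2)$, so their limits are
independent. Chebyshev's inequality completes the proof.
\end{proofs}

\begin{proofs}[Proof of Theorem~\ref{t:reduction}(c)]
Let $k=\lfloor\beta m\rfloor$ and $L=\max\Lambda$. Let $Z$ be the set of
finalists of level less than $D-(1+\eta)\sigma$, and let
$S=U\setminus(A\cup Z)$. By (E1), $|Z|/M$ tends to a number that is
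$o_D(\sigma/D)$. So by \eqref{e:beta}, whp $|U\setminus S|\le kt$ and
$|S|\ge\mu m/2$.

Let $j\ge D-(1+\eta)\sigma$. If $h(j)=1$, then \eqref{e:params} gives
\[
j+g+h(j)b\ \ge\ D+g-(z-2\eta)\sigma\ \ge\ L+\eta\sigma .
\]
Otherwise $j\ge D-z\sigma/2$ and $h(j)b=o_D(\sigma)$, and the same bound holds
because $5\eta<z$. Thus a member of $S$ of level $j$ can have fewer than $L$
vetoes only if its gain is at least $\eta\sigma$ below $g+h(j)b$. By (E1) and
$g+b=o_D(D)$, the limiting probability of this is at most
\[
\exp\Bigl(-\frac{\eta^2D\ln D}{2(g+b)}\Bigr)\le D^{-3}.
\]
Only finitely many pairs of level and gain sum to less than $L$. So
Lemma~\ref{l:gain} and $L\le2D$ give $\df_L(S)\le3M/D^2$ whp.
By~\eqref{e:beta}, this is at most $kt-\gamma m$ for a constant $\gamma>0$.

By \eqref{e:ratio}, the property in Lemma~\ref{l:sufficient} fails for the
planted profile with probability at most $2^n4^{-n}$. Applying it to $S$
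proves~(c).
\end{proofs}

\subsection{Finding a Manipulation That Exists}\label{s:search}

In this section $t=1$ and profiles are drawn from $\IC$. A \emph{strategy} is any
function $F$ from profiles to $\mathbb R^C$. The main example is an algorithm
that outputs the manipulators' votes, with $F(V)$ the indicator vector $\one_X$
of the set $X$ of candidates that they veto in the first round. The
\emph{sensitivity} of $F$ is
\[
\sens(F)=\E\,\|F(V)-F(V')\|^2,
\]
where $V'$ is obtained from $V$ by redrawing one uniformly chosen vote, and the
norm is Euclidean. In the main example, $\sens(F)$ is the expected number of
candidates that enter or leave $X$, so it is at most $m$. We call a sequence of
strategies \emph{stable} if its sensitivity is $o(m)$.

\begin{theorem}\label{t:search}
There are constants $\alpha,\beta,\delta>0$ and a level $L$ such that the
following hold for Veto with a runoff, with or without revoting, under $\IC$ and
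with $k=\lfloor\beta m\rfloor$ manipulators.
\begin{enumerate}
\item Whp there are $\Omega(m)$ finalists of level $L$, and each of them can be
elected.
\item Say that $F$ \emph{succeeds} on $V$ if $\|F(V)-\one_X\|^2\le\delta m$,
where $X$ is the set vetoed in the first round by some manipulation that elects
some finalist of level $L$. For every $\gamma>0$ there is a $c_\gamma>0$ such
that, for all large $m$, every strategy that succeeds with probability at least
$\gamma$ has $\sens(F)\ge c_\gamma m$.
\end{enumerate}
\end{theorem}

Thus stable strategies succeed with probability $o(1)$. The same holds for
randomized strategies, with sensitivity measured using the same coins on $V$ and
$V'$. Indeed, at least a $\gamma/2$ fraction of the coin sequences would give
success probability at least $\gamma/2$.

\begin{corollary}\label{c:classes}
In the setting of Theorem~\ref{t:search}, $F$ succeeds with probability $o(1)$ in
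each of the following cases.
\begin{enumerate}
\item $\E\|F\|^2=O(m)$, and $F$ has degree $o(m)$, meaning that it is a sum of
functions that each depend on $o(m)$ votes.
\item Each coordinate of $F$ is a bit computed by adaptively reading $o(m)$ votes.
\item $F$ is computed by constant-depth, polynomial-size circuits of AND, OR, and
NOT gates of unbounded fan-in, with each vote encoded in its own block of bits.
\end{enumerate}
\end{corollary}

\begin{proofs}
We check stability. In case~1, the Efron--Stein decomposition $F=\sum_JF_J$ over
sets $J$ of votes gives $\sens(F)=\frac2n\sum_J|J|\,\E\|F_J\|^2=o(m)$. In case~2,
each coordinate reads the redrawn vote with probability $o(1)$. In case~3, draw
two independent profiles, and let $n$ fair bits select each vote from one or the
other. Flipping a random bit then redraws a random vote. Given the two profiles,
each coordinate of $F$ is a constant-depth, polynomial-size circuit in the bits.
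Such a circuit has polylogarithmic total influence~\cite{Bop97}, so $\sens(F)$ is
polylogarithmic.
\end{proofs}

We now fix the parameters. Let $u$ be a large even integer, and put
\[
R=u^4,\qquad L=u^{10},\qquad I=\{L-R/4,\ldots,L\}.
\]
The symbols $a_1,a_2,\ldots$ denote positive constants that do not depend on $u$
or $m$. Let $d$ be a value of $\lambda>0$ that maximizes
$\Pr[\Poi(\lambda)\in I]$, and let $q$ be the maximum. The derivative vanishes at
$d$, which says that
\begin{equation}\label{e:mean}
\E[\,\Poi(d)\mid\Poi(d)\in I\,]=d .
\end{equation}
In particular, $L-R/4<d<L$. Since $R\le\sqrt L$, Stirling's formula gives
$q\ge\Pr[\Poi(L)\in I]\ge a_1R/\sqrt L=a_1/u$.

Define $\alpha$ by $\alpha e^\alpha=d/(R+1)$, and put
\[
\beta=(R+R/L)\alpha/d,\qquad \delta=\alpha/(200d),\qquad s=\lfloor n/d\rfloor .
\]
Then, for large $m$,
\begin{equation}\label{e:sizes}
\mu m=(R+1+o(1))s,\qquad k=(R+R/L+o(1))s,\qquad ds\le n\le Ls .
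\end{equation}
So the coalition can reduce the field to about $s$ candidates, and it has about
$R=u^4$ second-round vetoes for each of them. In a typical field of that size the
veto counts fluctuate by about $\sqrt L=u^5$. The coalition needs a field in
which the fluctuations are about $u$ times smaller.

\subsubsection{Existence}

\begin{proofs}[Proof of Theorem~\ref{t:search}, part 1]
The number of finalists of level $L$ is given by Fact~\ref{f:ic}. By
\eqref{e:sizes} and Lemma~\ref{l:sufficient}, it suffices to show that whp some
$S\subseteq U$ has $|S|=s$ and $\df_L(S)\le Rs/2$.

Condition on $U$, which whp has at least $Rs$ members. Fix $s$ disjoint
$R$-subsets of $U$. A \emph{transversal} consists of one candidate from each.
Call a transversal $S$ \emph{good} if $v_S(c)\in I$ for all $c\in S$, and let $Y$
be the number of good transversals.

For fixed $S$, the vetoes are $n$ uniform balls in $s$ bins. Let
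$\xi_1,\ldots,\xi_s$ be independent $\Poi(d)$ variables. By (E4),
\[
\Pr[S\text{ is good}]\ \ge\
q^s\,\Pr\Bigl[\sum_i\xi_i=n\Bigm|\text{all }\xi_i\in I\Bigr]
\ \ge\ q^se^{-o(s)} .
\]
The last step is the local central limit theorem. It applies because the
conditioned variables are supported on the integer interval $I$, they have mean
$d$ by \eqref{e:mean}, and $|n-ds|\le d$.

Let $S'$ be a transversal with $|S\cap S'|=j$. For each vote, reveal its last
member of $S$, and reveal whether its last member of $S'$ lies in
$S'\setminus S$. Permuting $S'\setminus S$ within a vote does not affect this
information. So the vetoes that fall on $S'\setminus S$ are conditionally
independent and uniform on that set. By (E4) and the maximality of $q$,
\[
\Pr[S'\text{ is good}\mid S\text{ is good}]\le e\sqrt n\,q^{s-j}.
\]
For a uniformly chosen $S'$, the overlap $j$ is binomial with parameters $s$ and
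$1/R$, so $\E q^{-j}\le e^{s/(qR)}$. Therefore
\begin{equation}\label{e:second}
\Pr[Y>0]\ge\frac{(\E Y)^2}{\E Y^2}\ge\exp\Bigl(-\frac{s}{a_1u^3}-o(s)\Bigr).
\end{equation}

Let $f$ be the minimum of $\df_L(S)$ over all transversals. If $Y>0$, then
$f\le Rs/4$. Changing one vote changes $f$ by at most one. By (E3) and $n\le Ls$,
each tail of $f$ at distance $Rs/8$ from its mean has probability at most
$e^{-s/(32u^2)}$. For large $u$ this is smaller than the bound in
\eqref{e:second}. Hence $\E f\le3Rs/8$, and whp $f\le Rs/2$.
\end{proofs}

\subsubsection{Instability}

Call $S$ \emph{balanced for $V$} if
\[
S\subseteq U(V),\qquad \bigl||S|-s\bigr|\le s/200,\qquad
\sum_{c\in S}|v_S(c)-L|\le4Rs .
\]
Call $V$ \emph{typical} if $|U(V)|\ge(R+1-R/(2L))s$. A random profile is typical
whp.

\begin{lemma}\label{l:balanced}
Let $m$ be large and let $V$ be typical. If the manipulators elect a finalist of
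level $L$, vetoing the set $X$ in the first round, then $S=U\setminus X$ is
balanced for $V$.
\end{lemma}

\begin{proofs}
By \eqref{e:sizes}, $|S|\ge|U|-k\ge(1-3R/(2L)-o(1))s$. By
Lemma~\ref{l:necessary}, $L|S|-n\le\df_L(S)\le k$, so $|S|\le(1+2R/L)s$. Finally,
\[
\sum_{c\in S}|v_S(c)-L|=2\df_L(S)+n-L|S|\le2k+(3R/2+o(1))s\le4Rs .
\]
Since $R/L=u^{-6}$ is small, $S$ is balanced.
\end{proofs}

Let $V^0$ be drawn from $\IC$, and obtain $V^{\tau+1}$ from $V^\tau$ by redrawing
one uniformly chosen vote. A \emph{ladder} consists of times
$0\le\tau_1<\cdots<\tau_9\le10n$ and sets $S_1,\ldots,S_9$, with $S_j$ balanced
for $V^{\tau_j}$, such that for each $j\ge2$,
\begin{enumerate}
\item[(i)] $S_j$ has at most $s/10$ members outside $S_1\cup\cdots\cup S_{j-1}$,
and
\item[(ii)] it has at least $s/20$ such members, or $\tau_j-\tau_{j-1}\ge n$.
\end{enumerate}
Condition (i) keeps the number of possible ladders small. Condition (ii) ensures
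that balancing each new set is a new coincidence.

\begin{lemma}\label{l:ladder}
If $u$ is a large enough constant, then for large $m$ a ladder exists with
probability at most $e^{-s}$.
\end{lemma}

\begin{proofs}
By (E3), except with probability at most $10ne^{-n/30}$, every $n$ consecutive
steps among the first $10n$ redraw at least $n/2$ different votes. Condition on a
sequence of redrawn indices with this property. The successive \emph{versions} of
all the votes are independent uniform orders.

Fix times and sets that satisfy (i), (ii), and the size condition. Let $W$ be the
union of the sets, so that $s/2\le|W|\le2s$. Let $\mathcal E$ be the event that
$S_j\subseteq U(V^{\tau_j})$ for all $j$. For each vote, group the indices $j$ by
the version present at time $\tau_j$. Then $\mathcal E$ says that the last
candidate of each version avoids the union of the sets in its group. For each
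vote these unions cover $W$, so
\begin{equation}\label{e:inU}
\Pr[\mathcal E]\le e^{-|W|n/m}\le e\mu^{|W|}.
\end{equation}
Condition on $\mathcal E$. The versions remain independent, and each orders the
union of the sets in its group uniformly.

Call a vote \emph{fresh for $j$} if, for every $i<j$ in the same group as $j$,
the last member of $S_i\cup S_j$ in that version lies outside $S_j$. We claim
that at least $n/2$ votes are each fresh with probability at least
$a_2=26^{-8}/3$. For $j=1$ every vote is fresh. If $\tau_j-\tau_{j-1}\ge n$, every
vote redrawn between those two times is fresh. In the remaining case, (ii) and
the size condition give $|S_i\setminus S_j|\ge s/25$ for every $i<j$. Generate
the order from independent uniform heights in $[0,1]$. The vote is fresh if no
member of $S_j$ has height below $1/s$, while each relevant $S_i\setminus S_j$ has
a member that does. The first event has probability at least $1/3$ and is
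independent of the others. The others, at most eight, each have probability at
least $1-e^{-1/25}\ge1/26$, and they are positively correlated by Harris's
inequality. This proves the claim. By the Chernoff bound, at least $a_2n/4$ votes
are fresh for $j$, except with probability $e^{-a_2n/16}$.

Now condition also on the following data: the last member of $S_i$ in every vote
of $V^{\tau_i}$, for all $i<j$; the set of votes fresh for $j$; and the last
member of $S_j$ in all other votes of $V^{\tau_j}$. These data determine whether
$S_1,\ldots,S_{j-1}$ are balanced. In a fresh vote of $V^{\tau_j}$, permuting the
members of $S_j$ among their positions preserves both the data and $\mathcal E$.
So the fresh votes veto independent uniform members of $S_j$.

Suppose that there are at least $a_2n/4$ fresh votes, and write $s_j=|S_j|$. They
contribute on average at least $a_2L/8$ vetoes per member of $S_j$. By (E4), each
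particular vector of contributions has probability at most
$e\sqrt n\,(a_2L/8)^{-s_j/2}$. For $S_j$ to be balanced, this vector must lie
within $\ell_1$-distance $4Rs$ of an integer vector determined by the data. The
number of such vectors is at most
\[
2^{s_j}\binom{4Rs+s_j}{s_j}\le(10eR)^{s_j}.
\]
Since $R/\sqrt L=1/u$, the conditional probability that $S_j$ is balanced is at
most $e\sqrt n\,(a_3/u)^{s_j}\le(a_3/u)^{0.99s}$.

Let $P_j$ be the probability, given $\mathcal E$, that $S_1,\ldots,S_j$ are all
balanced, with $P_0=1$. We have shown that
$P_j\le(a_3/u)^{0.99s}P_{j-1}+e^{-a_2n/16}$. Hence
\[
P_9\le(a_3/u)^{8.9s}+9e^{-a_2n/16}.
\]
There are at most $\binom m\omega2^{9\omega}$ choices of the sets with
$|W|=\omega$. For $s/2\le\omega\le2s$, \eqref{e:sizes} gives
\[
\binom m\omega2^{9\omega}\mu^\omega\le(512e\mu m/\omega)^\omega\le(a_4u^4)^{2s}.
\]
There are polynomially many choices of $\omega$ and of the times. So
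by~\eqref{e:inU}, the expected number of ladders is at most
\[
m^{O(1)}(a_4u^4)^{2s}\bigl((a_3/u)^{8.9s}+9e^{-a_2n/16}\bigr).
\]
Since $8.9>8$ and $n\ge u^{10}s/2$, for large $u$ both this quantity and
$10ne^{-n/30}$ are at most $e^{-2s}$.
\end{proofs}

It remains to show that a successful stable strategy would produce a ladder too
often. The first half of the argument is the method of Huang and
Sellke~\cite{HS25}, which we include in full.

\medskip
\begin{proofs}[Proof of Theorem~\ref{t:search}, part 2]
We may assume that $\gamma\le1$. Fix an integer $\ell>10L\ln(8/\gamma^2)$, and
put $c_\gamma=\gamma^2\delta/(8\ell^2)$. Suppose that $F$ succeeds with
probability at least $\gamma$ and that $\sens(F)<c_\gamma m$. Let $G$ be the set
of typical profiles on which $F$ succeeds. For large $m$, $\Pr[G]\ge\gamma/2$.
Call two profiles \emph{linked} if both are in $G$ and their images under $F$
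have squared distance at most $\delta m$.

Let $P$ be the transition operator for redrawing one vote, and take inner
products with respect to $\IC$. The operator $P$ is an average of orthogonal
projections that fix the constant functions. So $P^\ell$ is positive semidefinite
and fixes the constants, and
\[
\Pr[V^0\in G\text{ and }V^\ell\in G]=\langle\one_G,P^\ell\one_G\rangle
\ge\Pr[G]^2\ge\gamma^2/4 .
\]
By the triangle inequality in $L^2$,
$\E\|F(V^0)-F(V^\ell)\|^2\le\ell^2\sens(F)\le\gamma^2\delta m/8$. By Markov's
inequality, $V^0$ and $V^\ell$ are therefore linked with probability at least
$\gamma^2/8$.

Let $Q$ be the matrix $P^\ell$ with the entries of unlinked pairs set to zero. It
is symmetric. Choose an even $K$ with $9n\le K\ell\le10n$. The probability that
all consecutive pairs in $V^0,V^\ell,\ldots,V^{K\ell}$ are linked is
$\langle\one,Q^K\one\rangle$. By the spectral theorem and the convexity of
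$x\mapsto x^K$,
\[
\langle\one,Q^K\one\rangle\ge\langle\one,Q\one\rangle^K
\ge(\gamma^2/8)^{10Ls/\ell}>e^{-s}.
\]
We show that this event implies a ladder, which contradicts
Lemma~\ref{l:ladder}.

For each $V\in G$, choose a set $X(V)$ that witnesses success, and let
$S(V)=U(V)\setminus X(V)$. This set is balanced by Lemma~\ref{l:balanced}. For
consecutive linked profiles, the sets $X$ differ in at most $9\delta m$ members,
by the triangle inequality, and the sets $U$ differ in at most $2\ell$ members.
So the sets $S$ differ in at most $9\delta m+2\ell\le s/20$ members.

Let $\tau_1=0$ and $S_1=S(V^0)$. For $j\ge2$, let $\tau_j$ be the first multiple
of $\ell$ after $\tau_{j-1}$ at which $S_j=S(V^{\tau_j})$ satisfies~(ii). At the
preceding multiple of $\ell$, the set had fewer than $s/20$ members outside
$S_1\cup\cdots\cup S_{j-1}$, so (i) holds. Finally,
$\tau_9\le8(n+\ell)\le K\ell$. These times and sets form a ladder.
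\end{proofs}

\section{Conclusions and Open Problems}

Manipulation of $t$-Veto is easy on every instance. We have shown that, if sparse
noisy parity is pseudorandom, rerunning the rule on its tied winners makes
manipulation hard on average under impartial culture, for suitable linear numbers
of voters and manipulators. For Veto we have also given, without any assumption,
parameters at which manipulations exist and stable algorithms cannot find them.

Theorem~\ref{t:decide} covers all polynomial-time errorless heuristics, but its
manipulable instances are only indistinguishable from impartial culture.
Theorem~\ref{t:search} concerns impartial culture itself, but it does not exclude
an efficient unstable algorithm. The main open problem is to prove, from a
standard assumption, that no polynomial-time algorithm finds the manipulations of
Theorem~\ref{t:search}. We would also like to know whether some natural system is
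hard for most of its candidates, how large the hard fraction is for moderate
$\alpha$, and whether similar lower bounds hold for elimination rules such as STV
and Coombs.

\end{document}
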